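# SPEED-OPTIMAL INDUCTION AND BAYESIAN LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which inductive methods reach the truth without avoidable delay? We show that, up to an arbitrarily small uniform error, they are the convergent Bayesian ones. A bounded, convergent method for estimating a quantity in discrete time is speed-optimal in the sense of Juhl (1994) if and only if it is a uniform limit of posterior expectations under regular, countably additive priors. The same methods are the ones undominated in mind changes, when these are counted from each stage onward. This holds when success is required throughout an arbitrary set of sequences over a countable alphabet, and also when it is required almost surely along an arbitrary filtration. It extends to quantities in a separable Hilbert space when optimality is required in every direction. We use the result to answer open questions of Nielsen and Wofsey (2019).

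**Keywords.** Bayesian learning; complete class theorems; dynamic coherence; induction; martingales; mind changes; reflection; speed-optimality

## 1. Introduction

Reichenbach proposed to justify an inductive method by what it achieves. A method is good if it leads to the truth in every world in which there is a truth of the relevant kind to be found. Bayesians proceed differently. They prescribe a form for inductive reasoning: adopt a prior probability and condition it on the evidence. The first approach is silent about priors, and the second promises success only with prior probability one.

Convergence alone cannot bring the two together, since a convergent method may say anything at all for as long as it likes.[1] Juhl (1994) therefore asked for more. Call a convergent method *speed-optimal* if no rival settles near the truth sooner in some case and later in none. Nielsen and Wofsey (2019) proved that, for estimates of a limiting relative frequency, this requirement has a short-run consequence. The present estimate must lie between the two estimates that could follow it, a property they call *dynamic coherence*.

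They left three questions open. Is every convergent, dynamically coherent method speed-optimal? Is there a notion of speed-optimality for degrees of belief that makes them a martingale, as Skyrms's theory of probabilistic learning requires? And does minimizing mind changes also require coherence? Behind these questions lay a larger one, namely whether a single theory covers induction in Reichenbach's setting and in Skyrms's.

This paper supplies such a theory for bounded estimates in discrete time. Our main result is that, in both settings, *a convergent method is speed-optimal if and only if it is a uniform limit of Bayesian methods*. Given a speed-optimal method and any tolerance, there is one countably additive prior whose posterior expectations stay within that tolerance of the method's estimates at all times and on all possible evidence. The discrepancy can also be made to vanish in the limit, so the Bayesian inherits the method's guarantee of success. When a vector of quantities is estimated, and the estimate of every linear combination is speed-optimal, one prior serves for all of them. Avoiding mind changes, in a sense made precise below, selects exactly the same methods.

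In Reichenbach's setting the hypothesis of this theorem mentions no probabilities, bets, or scoring rules. The prior comes out of the demand for speed. The theorem thus does for learning in the limit what Wald's (1950) complete class theorems do for statistical decisions. It also leads to answers to the three questions: no to the first, yes to the second for agents who know their own evidence and have fair lotteries available, and yes to the third for our way of counting mind changes.

Section 2 describes the two settings, and section 3 defines the criteria of optimality. The main theorem is in section 4, together with a result on how little a Bayesian loses to an arbitrary method. Section 5 returns to dynamic coherence. Section 6 compares the results with earlier work, and section 7 sums up. The Appendix contains the proofs of the theorems.

[1] For the proposal, see Reichenbach (1949). For the objection, see Salmon (1966).

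## 2. Mathematical Preliminaries

Let $\Omega$ be a nonempty set of worlds and $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ a sequence of $\sigma$-algebras on $\Omega$. The algebra $\mathcal F_n$ represents the information available at time $n$. *Events* are members of $\mathcal F=\sigma(\bigcup_n\mathcal F_n)$. We consider two settings, which differ in the events that may be ignored.

In the *logical setting*, $\Omega$ is any nonempty set of infinite sequences over a finite or countable alphabet, and $\mathcal F_n$ is generated by the first $n$ terms. Only the empty event is *negligible*.

In the *probabilistic setting*, $\Omega$ and the $\mathcal F_n$ are arbitrary, and a countably additive probability $P$ on $\mathcal F$ is given. The *negligible* events are those of probability zero.

An event is *possible* if it is not negligible. Equations, inequalities, and limits involving random variables are understood to hold outside a negligible event. So they hold everywhere in the logical setting and almost surely in the probabilistic setting.

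Let $H$ be $\mathbb R^d$ or $\ell^2$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The *target* of inquiry is a bounded random variable $\theta:\Omega\to H$. A *method* is a uniformly bounded sequence $X=(X_n)_{n\ge0}$ of $H$-valued random variables such that $X_n$ is $\mathcal F_n$-measurable. It is *convergent* if $X_n\to\theta$. In the logical setting, *string* will mean a finite initial segment of a member of $\Omega$, and $X(s)$ is the estimate made after observing the string $s$.

*Reichenbach's problem* is the instance of the logical setting in which $\Omega=\mathcal C_{\rm conv}$, the set of binary sequences that have a limiting relative frequency of 1s, and $\theta$ is that frequency.

A *regular prior* is a countably additive probability $Q$ on $\mathcal F$ that vanishes on negligible events and is positive on every possible event in $\bigcup_n\mathcal F_n$. In the logical setting, this just says that every string has positive probability. The *Bayesian method* of a regular prior $Q$ is

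$$M^Q_n=E_Q[\theta\mid\mathcal F_n].$$

Regularity ensures that $M^Q$ is determined outside a negligible event. It converges to $\theta$ with $Q$-probability one, but it need not be convergent in our sense. We write $Q\sim P$ when $Q$ and $P$ have the same null events.

## 3. Optimality

For a method $X$, let

$$e_n(X)=\sup_{m\ge n}|X_m-\theta|.$$

This is a random variable: it records, in each world, the worst error still to come. The method has settled within $\epsilon$ of the truth by time $n$ exactly when $e_n(X)\le\epsilon$.

Suppose for the moment that $H=\mathbb R$, and let $X$ and $Y$ be convergent. We say that $Y$ is *at least as fast as* $X$ if $e_n(Y)\le e_n(X)$ for all $n$. We call $X$ *speed-optimal* if it is at least as fast as every convergent method that is at least as fast as it. In Reichenbach's problem this is Juhl's definition.[2]

For that problem, Nielsen and Wofsey call $X$ *dynamically coherent* if $X(s)$ always lies weakly between $X(s0)$ and $X(s1)$. Their main result is the following.

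**Fact** (*Nielsen and Wofsey, 2019*). In Reichenbach's problem, speed-optimal methods are dynamically coherent. A finite set of estimates in $[0,1]$ extends to a speed-optimal method if and only if it satisfies the corresponding finite coherence condition.

A second familiar measure of efficiency counts changes of mind.[3] For real-valued estimates, it is natural to count passages from one side of an interval to the other. Given $a<b$, let $\kappa_n^{a,b}(X)$ be the largest $k$ for which there are times $n\le t_0<\cdots<t_k$ at which $X$ is alternately below $a$ and above $b$, starting on either side. If there are no such times, the count is zero. It is finite for convergent methods.

We say that $Y$ is *at least as steady as* $X$ if $\kappa_n^{a,b}(Y)\le\kappa_n^{a,b}(X)$ for all $n$ and all $a<b$. A convergent $X$ is *mind-change-optimal* if it is at least as steady as every convergent method that is at least as steady as it.

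Now let $H$ be arbitrary. A method $X$ provides an estimate $\langle v,X_n\rangle$ of each quantity $\langle v,\theta\rangle$, where $v\in H$. We call a convergent $X$ *speed-optimal*, or *mind-change-optimal*, if all of these real-valued methods are.

One more condition is needed. We call $X$ *reflective* if, for every $v\in H$, every $n$, every $\delta>0$, and every possible $A\in\mathcal F_n$,

$$A\cap\Big\{\sup_{m\ge n}\langle v,X_m-X_n\rangle<\delta\Big\}\quad\text{is possible.}\tag{1}$$

The user of a reflective method is never in a position to know that one of her estimates will, sooner or later, rise by a definite amount. Replacing $v$ with $-v$ gives the same for falls.[4] Dynamic coherence excludes such knowledge only about the very next step.

**Example 1.** In Reichenbach's problem, the *straight rule* estimates $\theta$ by the observed frequency of 1s (and by $1/2$, say, before any observation). It is reflective. If only 0s are observed from now on, its estimate never rises, and if only 1s are observed, it never falls.

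Suppose instead that $\Omega$ consists of the binary sequences in which every finite pattern has a limiting frequency, and that the target is the frequency of the pattern 11 among consecutive pairs. After 110 the straight rule says $1/2$. After either 1100 or 1101 it says $1/3$. For this target, it is not reflective.

[2] Juhl's methods take values in $[0,1]$. Admitting other bounded rivals changes nothing, since truncating a rival to $[0,1]$ can only reduce its errors. Comparisons of this kind go back to Gold (1967).

[3] Putnam (1965); Kelly (1996); Schulte (1999). Much of that literature concerns worst-case bounds on the total number of mind changes. Our criterion compares methods world by world and from each stage onward.

[4] The condition is a relative of van Fraassen's (1995) general reflection principle and of the ban on reasoning to a foregone conclusion in Kadane et al. (1996). In the probabilistic setting it is a discrete-time form of "no obvious arbitrage" (Guasoni et al., 2010; Bender, 2012).

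## 4. Bayesian Representation

Here is the main result.

**Theorem 1.** *In either setting, the following are equivalent for a convergent method $X$.*

*(a) $X$ is speed-optimal.*

*(b) $X$ is mind-change-optimal.*

*(c) $X$ is reflective.*

*(d) For every $\epsilon>0$ there is a regular prior $Q$ such that $|X_n-M^Q_n|\le\epsilon$ for all $n$.*

*(e) For every $\epsilon>0$ there are a regular prior $Q$ and constants $c_n\le\epsilon$, with $c_n\to0$, such that $|X_n-M^Q_n|\le c_n$ for all $n$.*

*The prior in (d) and (e) can be chosen equivalent to $P$ in the probabilistic setting, and concentrated on a countable set in the logical setting.*

By (d), every convergent Bayesian method with a regular prior is optimal in both senses. By (e), every optimal method is a Bayesian method plus a correction that is uniformly small and tends to zero. The Bayesian method in (e) is itself convergent. In the logical setting, it therefore finds the truth in every world, including the worlds to which its prior gives no weight.

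To see where the difficulty lies, consider Reichenbach's problem. Dynamic coherence lets us write $X(s)$ as an average of $X(s0)$ and $X(s1)$, and the weights in these averages define a measure on binary sequences. But that measure may live entirely on sequences that have no limiting frequency. The next example shows that this happens even for speed-optimal methods, so the approximation in Theorem 1 cannot be replaced by equality.

**Example 2.** Fix a binary sequence $\xi$ with no limiting frequency. For $n\ge0$, let $u_n$ be the string of length $n+1$ that differs from $\xi$ in its last place only. Every member of $\mathcal C_{\rm conv}$ extends exactly one $u_n$. Given numbers $y_n\in\{1/4,3/4\}$, put $X(s)=1/2$ for initial segments $s$ of $\xi$, and put

$$X(u_nt)=\frac{y_n+\text{number of 1s in }t}{1+\text{length of }t}$$

for every binary string $t$, including the empty one. This method is convergent.

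Let the $y_n$ alternate between $1/4$ and $3/4$. Then $X$ is reflective. Once the data have left $\xi$, a run of 0s prevents any rise and a run of 1s prevents any fall. While the data agree with $\xi$, they can first leave it at a place where $y_n$ is on the desired side of $1/2$. So $X$ is speed-optimal.

Suppose that a countably additive probability $Q$ on $\mathcal C_{\rm conv}$ had $E_Q[\theta\mid s]=X(s)$ for all strings $s$ of positive probability. If the first $n$ terms of $\xi$ have probability one, then

$$\tfrac12=\tfrac12\,(1-Q(u_n))+y_nQ(u_n),$$

so $Q(u_n)=0$. By induction every $u_n$ has probability zero, which contradicts countable additivity.

The proof of Theorem 1 therefore treats the whole future at once. Regard the estimates as prices. Reflectiveness says that nobody can secure a definite profit by buying once and selling once. The key step shows that, because the prices converge, nobody can do so with infinitely many trades of bounded total size either. A minimax argument then yields a prior that fits the method with high probability. We repair that prior whenever the fit is in danger of failing, and show that almost surely only finitely many repairs occur.

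The use of linear combinations in the vector case is essential.

**Example 3.** Let $X_0=(1/2,1/2)$, and suppose the first observation reveals whether $\theta$ is $(1,1/4)$ or $(1/4,1)$. Let $X_n=\theta$ thereafter. Each coordinate of $X$ is exactly Bayesian, but for different priors. No single prior comes arbitrarily close to both, because the estimate of their sum is sure to rise from $1$ to $5/4$.

Showing that a method is dominated is most persuasive when it is dominated by something optimal. Our second result provides this for real-valued targets. It also bounds what a Bayesian must lose to an arbitrary method.

**Theorem 2.** *Let $X$ be a convergent method and let $\epsilon>0$.*

*(i) In either setting, if $X$ is real-valued, then some speed-optimal method is both at least as fast and at least as steady as $X$. Moreover, there is a regular prior $Q$ such that $M^Q$ is convergent and, for all $n$ and $a<b$,*

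$$e_n(M^Q)\le e_n(X)+\epsilon\qquad\text{and}\qquad\kappa_n^{a-\epsilon,\,b+\epsilon}(M^Q)\le\kappa_n^{a,b}(X).$$

*(ii) In the logical setting, for any $H$, there is a regular prior $Q$ such that $M^Q$ is convergent and $e_n(M^Q)\le9e_n(X)+\epsilon$ for all $n$.*

Juhl (1996) proved that a suitable Bayesian can solve any solvable inductive problem of a certain broad type. Theorem 2 adds a comparison of performance, world by world and time by time.

**Example 4.** Take the second set of worlds in Example 1. List the finite patterns, and let the $i$th coordinate of $\theta\in\ell^2$ be $2^{-i}$ times the limiting frequency of the $i$th pattern. The straight rule for $\theta$ is convergent, but by Theorem 1 it is not speed-optimal. By Theorem 2(ii), there is a single regular prior whose posterior expectations converge to every pattern frequency in every one of these worlds. By Theorem 1, each of those estimates is speed-optimal.

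## 5. Dynamic Coherence

We can now take up the three questions from the introduction. In Reichenbach's problem, a reflective method is dynamically coherent, since otherwise its next step is a sure rise or a sure fall. So Theorem 1 shows that mind-change-optimality requires dynamic coherence. Coherence is not sufficient for either kind of optimality, however.

**Example 5.** In Example 2, let $y_n=3/4$ for all $n$. The method is convergent. It is dynamically coherent, because along $\xi$ its estimate equals one of the next two, and elsewhere $X(s0)\le X(s)\le X(s1)$. But on every sequence in $\mathcal C_{\rm conv}$ the estimate eventually rises from $1/2$ to $3/4$. By Theorem 1, it is not speed-optimal.

The remaining question concerns degrees of belief. In Skyrms's (1996, 2006) theory, a dynamically coherent agent's degrees of belief form a martingale under her own initial probability. Theorem 1 gives something weaker: an approximate martingale under some equivalent probability. The gap closes when the agent has opinions about enough events.

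Work in the probabilistic setting, with $\mathcal F_0$ trivial. A *belief process* assigns to each $n$ and each event $A$ an $\mathcal F_n$-measurable random variable $P_n(A)$ with values in $[0,1]$, subject to three conditions:

- $P_0(A)=P(A)$;
- $P_n(A\cup B)=P_n(A)+P_n(B)$ when $A$ and $B$ are disjoint;
- $P_n(B)=1_B$ for $B\in\mathcal F_n$.

The last condition says that the agent knows her own evidence. No updating rule is assumed. The process is *convergent* if $P_n(A)$ converges for every $A$. In that case we regard $(P_n(A))_n$ as a method whose target is its own limit.

The process *has fair lotteries* if, for every $n$ and every $k$ that is a power of 2, there is a partition of $\Omega$ into events $L_1,\dots,L_k$ with $P_n(L_i)=1/k$ for all $i$. It is enough that there be a coin whose future tosses the agent always regards as fair and independent.

**Theorem 3.** *For a convergent belief process with fair lotteries, the following are equivalent.*

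*(i) For every event $A$, $(P_n(A))_n$ is speed-optimal.*

*(ii) For every event $A$, $(P_n(A))_n$ is a martingale under $P$.*

*(iii) For every event $A$ and every $n$, $P_n(A)=P(A\mid\mathcal F_n)$.*

For such agents, speed-optimality amounts to exact conditionalization. The argument adapts an idea of Goldstein (1983) and van Fraassen (1999), who connect constraints on future expectations with the present ones. The lotteries allow us to assume optimality only for degrees of belief in events, and they cannot simply be dropped.[5]

[5] Let $P$ be uniform on $\{1,2,3,4\}$. At time 1 the agent learns whether the world is in $\{1,2\}$, and adopts $(0.6,0.4,0,0)$ if it is and $(0,0,0.5,0.5)$ if not. At time 2 she learns everything. Each degree of belief lies weakly between its least and greatest possible next values. Since nothing changes after time 2, each is reflective and hence speed-optimal. But she does not conditionalize.

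## 6. Discussion

The mathematics closest to the implication from (c) to (d) comes from the study of markets with small transaction costs. There one seeks a martingale, under an equivalent probability, that stays near a given price process. Guasoni et al. (2010) use the absence of obvious arbitrage to obtain local approximations for one asset with continuous paths. Bender (2012) formulates the condition in several dimensions and uses it to analyze strategies with finitely many trades. Bender et al. (2015) obtain uniform approximations for continuous processes that are *sticky*, meaning that they always have some chance of remaining in any given neighborhood of their present value. Rásonyi and Sayit (2018) allow sticky processes to jump, and obtain approximations in $L^p$.

Inductive methods typically jump and are not sticky. After observing 01, for instance, the straight rule must move by $1/6$. Theorem 1 gives a necessary and sufficient condition for uniform approximation that allows for this, in any finite or countable dimension. It assumes bounded, convergent estimates and discrete time, so it does not subsume the continuous-time results just mentioned.

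Two other debts should be recorded. The proof that (a) and (c) are equivalent passes through rigidity, the property that Nielsen and Wofsey isolated in Reichenbach's problem. And the improved method in Theorem 2(i) is built from conditional infima. Larsson (2018) relates these to stickiness and to the absence of sure improvements in running maxima.

The results have philosophical limits as well. They do not single out a prior, and so they do not say which short-run extrapolations are reasonable. Nor do they require an optimal agent to have exactly the opinions of a countably additive Bayesian, as Example 2 shows. What they establish is that no examination of her estimates at a fixed positive precision could tell her apart from one, even if it covered all possible evidence.

Several questions remain. We do not know the best constant in Theorem 2(ii), or whether that part of the theorem holds in the probabilistic setting. Our priors are also obtained nonconstructively. It would be useful to know when a computable speed-optimal method can be approximated by computable Bayesians.

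## 7. Conclusion

Reichenbach's criterion of success says nothing about the form that inductive reasoning should take. Once avoidable delay is also ruled out, the form is almost completely determined. For bounded estimates in discrete time, and in both settings considered here, the speed-optimal methods are exactly the convergent methods that can be uniformly approximated by conditioning on a regular prior. Ruling out avoidable changes of mind leads to the same place. The dynamic coherence found by Nielsen and Wofsey is the short-run consequence of this Bayesian structure.

## Appendix

### Proof of Theorem 1

We first prove that (a), (b), and (c) are equivalent. Lemmas 1–3 concern convergent real-valued methods and hold in both settings. Say that such a method has *no sure rise* if (1) always holds for $v=1$, and *no sure fall* if it always holds for $v=-1$. It is reflective just in case it has both properties.

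Since $e_n(X)$ is nonincreasing in $n$,

$$Y\text{ is at least as fast as }X\iff|Y_n-\theta|\le e_n(X)\text{ for all }n.\tag{2}$$

For a bounded real random variable $W$, let $\inf[W\mid\mathcal F_n]$ be its greatest $\mathcal F_n$-measurable lower bound. In the logical setting, this is the infimum of $W$ over the worlds extending the observed string. For its existence in the probabilistic setting, see Barron et al. (2003) or Larsson (2018, Lemma 2.5 and Definition 2.7). If $A\in\mathcal F_n$ is possible and $\delta>0$, then

$$A\cap\{W<\inf[W\mid\mathcal F_n]+\delta\}\quad\text{is possible,}\tag{3}$$

since otherwise adding $\delta1_A$ would give a greater lower bound.

**Lemma 1.** *For every $X$ there is a convergent, reflective method $X^*$ that is at least as steady as $X$.*

*Proof.* Define

$$X^\uparrow_n=\inf\Big[\sup_{m\ge n}X_m\Bigm|\mathcal F_n\Big],$$

and write $U=X^\uparrow$. Then $X_n\le U_n\le\sup_{m\ge n}X_m$, so $U$ is a convergent method. Also $\sup_{m\ge n}U_m\le\sup_{m\ge n}X_m$, so $U$ has no sure rise by (3).

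On the $\mathcal F_n$-event $\{U_n>X_n\}$ we have $U_n\le\sup_{m\ge n+1}X_m$, and hence $U_n\le U_{n+1}$. Thus, starting from any time, $U$ is nondecreasing up to and including the first time at which it equals $X$.

To see that $U$ is at least as steady as $X$, take times $t_0<\cdots<t_k$ at which $U$ is alternately below $a$ and above $b$. If $U_{t_i}<a$, then $X_{t_i}<a$. If $U_{t_i}>b$ and $i<k$, then $U$ falls between $t_i$ and $t_{i+1}$. So there is a first $u\in[t_i,t_{i+1})$ with $U_u=X_u$, and $X_u\ge U_{t_i}>b$. If $U_{t_k}>b$, then $X_u>b$ for some $u\ge t_k$. We obtain an equally long alternation for $X$ that starts no earlier.

Now apply the same construction upside down, setting $X^*=-(-U)^\uparrow$. This method is convergent, has no sure fall, and is at least as steady as $U$, hence as $X$. Moreover $X^*\le U$, and from any time $X^*$ is nonincreasing until it first equals $U$.

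It remains to show that $X^*$ has no sure rise. Fix a possible $A\in\mathcal F_n$ and $\delta>0$, and let $\rho$ be the first $m\ge n$ with $X^*_m=U_m$. If $A\cap\{\rho=\infty\}$ is possible, we are done, since $X^*$ never rises there. Otherwise $B=A\cap\{\rho=m\}$ is possible for some $m$. Then $B\cap\{\sup_{j\ge m}U_j<U_m+\delta\}$ is possible too. On this event $X^*_j\le X^*_n$ for $n\le j\le m$, and

$$\sup_{j\ge m}X^*_j<U_m+\delta=X^*_m+\delta\le X^*_n+\delta.\qquad\square$$

**Lemma 2.** *If $Y$ is at least as steady as $X$, then $Y$ is at least as fast as $X$.*

*Proof.* In a world where $Y_n>\sup_{m\ge n}X_m$, choose rationals $a<b$ strictly between these two numbers. Then $\kappa_n^{a,b}(X)=0$. But $Y$ converges to $\theta<a$, so $\kappa_n^{a,b}(Y)\ge1$. Such worlds therefore form a negligible event. Arguing symmetrically, we get $\inf_{m\ge n}X_m\le Y_n\le\sup_{m\ge n}X_m$. Now use (2). $\square$

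Call $X$ *rigid* if the only method at least as fast as $X$ is $X$ itself. The first half of the next lemma generalizes one direction of Theorem 1 of Nielsen and Wofsey (2019).

**Lemma 3.** *If $X$ is speed-optimal, or if $X$ is reflective, then $X$ is rigid.*

*Proof.* Let $Y$ be at least as fast as $X$, and suppose that $\{Y_n\ne X_n\}$ is possible for some $n$.

First let $X$ be speed-optimal. Put $A=\{Y_n\ne X_n\}$ and $Z=(X_n+Y_n)/2$. Both $X_n$ and $Y_n$ are within $e_n(X)$ of $\theta$, so $|Z-\theta|<e_n(X)$ on $A$. We claim that $e_m(X)=e_n(X)$ on $A$ for all $m\ge n$. Assume this for $m$, and form $X'$ from $X$ by replacing $X_m$ with $Z$ on $A$. By (2), $X'$ is at least as fast as $X$. Optimality then gives

$$e_m(X)\le e_m(X')=\max\{|Z-\theta|,\,e_{m+1}(X)\}\quad\text{on }A.$$

Hence $e_{m+1}(X)=e_m(X)$ on $A$, proving the claim. Since $e_n(X)>0$ on $A$, the claim contradicts convergence.

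Now let $X$ be reflective. By symmetry, we may assume that $A=\{X_n<c<Y_n\}$ is possible for some constant $c$. For $m\ge n$, let

$$A_m=A\cap\{X_n<c,\dots,X_m<c\}.$$

Let $a$ be the greatest constant such that $X_m\ge a$ on $A_m$ for every $m\ge n$. Then $a$ is finite and $a<c$. Put $\eta=(c-a)/4$. For some $m$, the $\mathcal F_m$-event $B=A_m\cap\{X_m<a+\eta\}$ is possible. By reflectiveness, so is

$$C=B\cap\Big\{\sup_{j\ge m}X_j<a+2\eta\Big\}.$$

The event $C$ is contained in every $A_j$. So on $C$ we have $a\le X_j<c$ for all $j\ge n$, and $a\le\theta\le(a+c)/2$. It follows that $e_n(X)\le c-\theta<Y_n-\theta$ on $C$, contradicting (2). $\square$

*Proof that (a), (b), and (c) are equivalent.* Each condition is a condition on the real-valued methods $\langle v,X\rangle$, so we may assume that $X$ is real-valued. If $X$ is reflective, it is rigid by Lemma 3. It is then speed-optimal, and by Lemma 2 it is mind-change-optimal.

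If $X$ is speed-optimal, it is rigid. By Lemmas 1 and 2, $X^*$ is at least as fast as $X$. So $X=X^*$, which is reflective.

If $X$ is mind-change-optimal, then $X$ is at least as steady as $X^*$, and hence at least as fast. Since $X^*$ is rigid, again $X=X^*$. $\square$

*Proof that (e) implies (d) and (d) implies (c).* The first implication is immediate. For the second, suppose that (1) fails for some $v,n,\delta,A$. Rescaling, we may take $|v|=1$. Let $\tau$ be the first $m\ge n$ with $\langle v,X_m-X_n\rangle>\delta/2$. This time is finite on $A$. Take $Q$ as in (d) with $\epsilon=\delta/8$. Then $\langle v,M^Q_\tau-M^Q_n\rangle>\delta/4$ on $A$, and $Q(A)>0$. This contradicts the optional stopping theorem for bounded martingales. $\square$

It remains to prove that (c) implies (e). In Lemmas 4–6 we work in the probabilistic setting, and $X$ is a convergent, reflective, $H$-valued method. We rescale so that $|X_n|\le1$, and we put $X_\infty=M^Q_\infty=\theta$. Expectations without a subscript are taken under $P$.

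A *strategy from time $n$* is a sequence $h=(h_k)_{k\ge n}$ of $H$-valued random variables, with $h_k$ measurable for $\mathcal F_k$, such that $\sum_k|h_k|\le1$. Its *gain* is

$$G(h)=\sum_{k\ge n}\langle h_k,\theta-X_k\rangle.$$

Note that $|G(h)|\le2$. The next proof works near the maximum of a penalized function, a device familiar from variational principles such as Ekeland's (1974).

**Lemma 4.** *For every strategy $h$ from time $n$ and every $\gamma>0$, we have $P(G(h)\le\gamma\mid\mathcal F_n)>0$ almost surely.*

*Proof.* Fix $A\in\mathcal F_n$ with $P(A)>0$. It suffices to find a subevent of $A$ of positive probability on which $G(h)\le\gamma$. Put $r=\min\{1,\gamma/5\}$ and $\eta=r^4/6$. For $m\ge n$, define

$$V_m=\sum_{k=n}^m|h_k|,\qquad G_m=\sum_{k=n}^m\langle h_k,X_m-X_k\rangle,\qquad\Phi_m=r|X_m|^2+3rV_m-G_m.$$

We have $|G(h)-G_m|\le e_m(X)$, so $G_m\to G(h)$.

Let $\lambda$ be the least constant such that $\Phi_m\le\lambda$ almost surely on $A$ for all $m\ge n$. It is finite, and it is nonnegative because $\Phi_n\ge0$. Choose $j\ge n$ such that $B=A\cap\{\Phi_j>\lambda-\eta\}$ has positive probability. Let

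$$w=2rX_j-\sum_{k=n}^jh_k.$$

Since $H$ is separable, there is a fixed $v\in H$ such that the $\mathcal F_j$-event $B\cap\{|w-v|<\eta/4\}$ has positive probability. Apply (1) to this event, with the vector $-v$ and the tolerance $\eta/2$. Since $|X_m-X_j|\le2$, we obtain $C\subseteq B$ with $P(C)>0$ on which

$$\langle w,X_m-X_j\rangle>-\eta\quad\text{for all }m\ge j.\tag{4}$$

Expanding the definitions gives $\Phi_m-\Phi_j=\langle w,X_m-X_j\rangle+T_m$, where

$$T_m=r|X_m-X_j|^2+\sum_{k=j+1}^m\big(3r|h_k|-\langle h_k,X_m-X_k\rangle\big).$$

On $C$ we have $\Phi_m-\Phi_j<\eta$, and so $T_m<2\eta$ by (4).

We show by induction on $m\ge j$ that, on $C$,

$$|X_m-X_j|\le r\qquad\text{and}\qquad0\le r(V_m-V_j)\le T_m.\tag{5}$$

This is trivial for $m=j$. Suppose it holds for $j,\dots,m-1$. Then $V_{m-1}-V_j<2\eta/r$. The term with $k=m$ in the sum defining $T_m$ is nonnegative, and the other terms total at least $-2(V_{m-1}-V_j)$. Therefore

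$$r|X_m-X_j|^2<2\eta+4\eta/r\le6\eta/r=r^3.$$

This proves the first part of (5). It follows that $|X_m-X_k|\le2r$ for $j<k\le m$. So each term of the sum is at least $r|h_k|$, which proves the second part.

By (4) and (5), $\Phi_m>\Phi_j-\eta>\lambda-2\eta\ge-2\eta$ on $C$. Hence $G_m<4r+2\eta\le5r\le\gamma$ on $C$ for all $m\ge j$. Let $m\to\infty$. $\square$

We will use the following case of the minimax theorem of Fan (1953, Theorem 2). Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $L$ be a convex set. If $f:K\times L\to\mathbb R$ is affine in each variable and upper semicontinuous in the first, then $\max_K\inf_Lf=\inf_L\max_Kf$.

For $Q\sim P$, write

$$D_n(Q)=\sup_{m\ge n}|X_m-M^Q_m|.$$

**Lemma 5.** *For every $n$ and $\delta>0$ there is $Q\sim P$ such that $E_Q[D_n(Q)\mid\mathcal F_n]\le\delta$. It can be chosen so that $dQ/dP=1$ on the event $\{E[D_n(P)\mid\mathcal F_n]\le\delta\}$.*

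*Proof.* Let $K$ be the set of strategies from time $n$. It is closed, bounded, and convex in the Hilbert space with squared norm $E\sum_k|h_k|^2$, so it is weakly compact. Let $L$ be the convex set of random variables $Z>0$ with $E[Z\mid\mathcal F_n]=1$. Put $f(h,Z)=E[Z\,G(h)]$.

For fixed $Z$, the function $f$ is norm continuous on $K$. Indeed, if $h^i\to h$ in norm, then every subsequence has a further subsequence along which $h^i_k\to h_k$ almost surely for each $k$. The terms with $k\ge N$ contribute at most $e_N(X)$ in absolute value to the gain of any strategy, and $e_N(X)\to0$. So the gains converge almost surely along that subsequence, and dominated convergence applies. The superlevel sets of $f(\cdot,Z)$ are thus norm closed and convex, hence weakly closed.

Fix $h\in K$ and $0<\gamma<1$, and let $C=\{G(h)\le\gamma\}$. By Lemma 4,

$$Z=\gamma+(1-\gamma)\frac{1_C}{P(C\mid\mathcal F_n)}$$

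is a member of $L$, and $f(h,Z)\le3\gamma$. So $\inf_Lf(h,\cdot)\le0$ for every $h$. By the minimax theorem, for each integer $i\ge1$ there is $Z_i\in L$ with $f(h,Z_i)\le i^{-2}$ for all $h\in K$.

Let $Q_i$ have density $Z_i$, and write $M=M^{Q_i}$. Let $\tau$ be the first $m\ge n$ with $|M_m-X_m|>1/i$. Consider the strategy with $h_m=(M_m-X_m)/|M_m-X_m|$ on $\{\tau=m\}$ and $h_m=0$ elsewhere. Conditioning the $m$th term of its gain on $\mathcal F_m$ gives

$$i^{-2}\ge E_{Q_i}[G(h)]=\sum_{m\ge n}E_{Q_i}\big[1_{\{\tau=m\}}|M_m-X_m|\big]\ge\frac1i\,Q_i(\tau<\infty).$$

Thus $D_n(Q_i)$ exceeds $1/i$ with $Q_i$-probability at most $1/i$. It never exceeds 2, so $E_{Q_i}[D_n(Q_i)]\le3/i$.

Put $Z_0=1$ and $Q_0=P$. For $i\ge0$, let

$$A_i=\{E_{Q_i}[D_n(Q_i)\mid\mathcal F_n]\le\delta\}\in\mathcal F_n.$$

Since $Q_i$ agrees with $P$ on $\mathcal F_n$, Markov's inequality gives $P(A_i)\ge1-3/(i\delta)$ for $i\ge1$. So the $A_i$ cover $\Omega$ up to a null event. Let $Q$ have density $Z_i$ on $A_i\setminus\bigcup_{l<i}A_l$. This density belongs to $L$. On the $i$th piece, conditional expectations given $\mathcal F_m$, for $m\ge n$, are the same under $Q$ as under $Q_i$. Hence $Q$ is as required. $\square$

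The remaining steps combine measures as follows. Let $R\sim P$, let $\rho$ be a stopping time that may be infinite, and let $Q^n\sim P$ for each $n$. The *splice* of $R$ with $(Q^n)$ at $\rho$ is the probability

$$R'(A)=R(A\cap\{\rho=\infty\})+\sum_nE_R\big[1_{\{\rho=n\}}Q^n(A\mid\mathcal F_n)\big].$$

Three properties follow directly from the formula. First, $R'\sim P$. Second, $R'$ agrees with $R$ on the stopping-time algebra $\mathcal F_\rho$, which includes every event contained in $\{\rho=\infty\}$. Third, on $\{\rho=n\}$, conditional expectations given $\mathcal F_m$, for $m\ge n$, are the same under $R'$ as under $Q^n$.

**Lemma 6.** *For every $\epsilon>0$ there is $Q\sim P$ such that $|X_m-M^Q_m|\le\epsilon$ for all $m$.*

*Proof.* Let $\delta=\epsilon/12$. For each $n$, take $Q^n$ as in Lemma 5. For $m\ge n$, put $N^n_m=E_{Q^n}[D_n(Q^n)\mid\mathcal F_m]$, and let $\tau^n$ be the first $m>n$ with $N^n_m>2\delta$. Since $N^n_n\le\delta$, the maximal inequality for nonnegative martingales gives

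$$Q^n(\tau^n<\infty\mid\mathcal F_n)\le\tfrac12.\tag{6}$$

We also have

$$\big|E_{Q^n}[X_{\tau^n}-X_m\mid\mathcal F_m]\big|\le2N^n_m\le4\delta\quad\text{on }\{\tau^n>m\},\text{ for }m\ge n.\tag{7}$$

Indeed, replacing $X$ with $M^{Q^n}$ changes the increment by at most $2D_n(Q^n)$, and the increment of $M^{Q^n}$ has conditional expectation zero by optional stopping.

Define stopping times by $\rho_0=0$ and $\rho_{k+1}=\tau^{\rho_k}$, with $\tau^\infty=\infty$. Note that $\rho_k\ge k$. Let $R_0=Q^0$, and let $R_k$ be the splice of $R_{k-1}$ with $(Q^n)$ at $\rho_k$. By (6) and induction,

$$R_k(\rho_k<\infty)=R_{k-1}(\rho_k<\infty)\le2^{-k}.$$

So $|R_k(A)-R_{k-1}(A)|\le2^{-k}$ for every event $A$. The $R_k$ therefore converge in total variation to a probability $Q$ that is absolutely continuous with respect to $P$. It agrees with $R_k$ on $\mathcal F_{\rho_{k+1}}$.

We check that $Q\sim P$. Both $X_m$ and $M^P_m$ converge to $\theta$ almost surely, so $D_n(P)\downarrow0$. The variables $W_n=\sup_mE[D_n(P)\mid\mathcal F_m]$ are nonincreasing in $n$, and by the maximal inequality they tend to zero in probability. So they tend to zero $P$-almost surely. On $\{W_n\le\delta\}$, the last clause of Lemma 5 gives $N^n_m=E[D_n(P)\mid\mathcal F_m]\le\delta$ for all $m\ge n$, and hence $\tau^n=\infty$. Since $\rho_k\ge k$, it follows that $P$-almost surely some $\rho_k$ is infinite. Now if $P(A)>0$, then $P(A\cap\{\rho_{k+1}=\infty\})>0$ for some $k$. On that event $Q$ agrees with $R_k\sim P$. So $Q(A)>0$.

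Finally, we bound the error. Because $Q$ agrees with $R_i$ on $\mathcal F_{\rho_{i+1}}$, (6) and (7) give, for every $i$,

$$Q(\rho_{i+1}<\infty\mid\mathcal F_{\rho_i})\le\tfrac12\,1_{\{\rho_i<\infty\}},\qquad\big|E_Q[X_{\rho_{i+1}}-X_{\rho_i}\mid\mathcal F_{\rho_i}]\big|\le4\delta\,1_{\{\rho_i<\infty\}}.\tag{8}$$

Fix $m$. The events $B_k=\{\rho_k\le m<\rho_{k+1}\}$ belong to $\mathcal F_m$ and partition $\Omega$. Every $\mathcal F_m$-subevent of $B_k$ belongs to $\mathcal F_{\rho_{k+1}}$, where $Q$ agrees with $R_k$. So (7) gives

$$\big|E_Q[X_{\rho_{k+1}}-X_m\mid\mathcal F_m]\big|\le4\delta\quad\text{on }B_k.$$

For $i>k$, (8) and the tower property give

$$\big|E_Q[X_{\rho_{i+1}}-X_{\rho_i}\mid\mathcal F_m]\big|\le4\delta\cdot2^{-(i-k-1)}\quad\text{on }B_k.$$

Since $X_{\rho_i}\to\theta$ boundedly, summing yields $|M^Q_m-X_m|\le4\delta+8\delta=\epsilon$. $\square$

*Proof that (c) implies (e) in the probabilistic setting.* For $i\ge0$, let $\epsilon_i=2^{-i-2}\epsilon$, and use Lemma 6 to choose $Q_i\sim P$ with $D_0(Q_i)\le\epsilon_i$. We splice these measures at widely separated constant times $0=n_0<n_1<\cdots$, relying on the merging of equivalent measures (Blackwell and Dubins, 1962).

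Let $R_0=Q_0$. Given $R_{i-1}$, put $W=dQ_i/dR_{i-1}$. The splice of $R_{i-1}$ with $Q_i$ at time $n$ has density $W/E_{R_{i-1}}[W\mid\mathcal F_n]$ with respect to $R_{i-1}$. As $n\to\infty$, this tends to 1 almost surely by martingale convergence, and in $L^1(R_{i-1})$ by Scheffé's lemma. Choose $n_i>n_{i-1}$ so large that the density $J_i$ for $n=n_i$ satisfies

$$E_{R_{i-1}}|J_i-1|\le2^{-i}\qquad\text{and}\qquad P(|J_i-1|>2^{-i})\le2^{-i}.$$

Let $R_i$ be the resulting splice.

By the first inequality, the densities $dR_i/dP=(dQ_0/dP)J_1\cdots J_i$ converge in $L^1(P)$. By the second inequality and the Borel–Cantelli lemma, their limit is positive almost surely. It therefore defines a probability $Q\sim P$, which agrees with $R_i$ on $\mathcal F_{n_{i+1}}$.

For $n_i\le m<n_{i+1}$, we have

$$\big|E_Q[X_{n_{i+1}}-X_m\mid\mathcal F_m]\big|=\big|E_{Q_i}[X_{n_{i+1}}-X_m\mid\mathcal F_m]\big|\le2\epsilon_i.$$

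Adding the corresponding bounds for the later blocks gives

$$|M^Q_m-X_m|\le\sum_{l\ge i}2\epsilon_l=2^{-i}\epsilon.$$

So we may take $c_m=2^{-i}\epsilon$ for $n_i\le m<n_{i+1}$. $\square$

*Proof that (c) implies (e) in the logical setting.* Fix a countable dense subset of $H$. For each $v$ in that subset, each rational $\delta>0$, and each string $s$, choose a world in the event (1), where $n$ is the length of $s$ and $A$ is the set of worlds extending $s$. Only countably many worlds are chosen. Let $P$ be a probability that is concentrated on them and gives each positive weight.

Every nonempty member of $\mathcal F_n$ has positive $P$-probability. In the probabilistic setting determined by $P$, the method $X$ is convergent and satisfies (1) for a dense set of vectors $v$. Since $X$ is bounded, it satisfies (1) for all $v$. The case just proved provides $Q\sim P$ and constants $c_n$. This $Q$ is regular in the logical setting and concentrated on a countable set. The event $\{|X_n-M^Q_n|>c_n\}$ belongs to $\mathcal F_n$ and is $P$-null, so it is empty. This completes the proof of Theorem 1. $\square$

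### Proof of Theorem 2

(i) By Lemmas 1 and 2, $X^*$ is at least as steady and at least as fast as $X$. By Theorem 1, it is speed-optimal, and there is a regular $Q$ such that $M^Q$ is convergent and $|M^Q_n-X^*_n|\le\epsilon$ for all $n$. Then $e_n(M^Q)\le e_n(X^*)+\epsilon$. Also, whenever $M^Q$ is below $a-\epsilon$ or above $b+\epsilon$, the method $X^*$ is below $a$ or above $b$, respectively. Both inequalities follow.

(ii) We construct a method that holds on to a conjectured world until it is refuted, as in Gold's (1967) identification by enumeration. Write $|t|$ for the length of a string $t$, and use $\sqsubseteq$ and $\sqsubset$ for the initial segment and proper initial segment relations. Let

$$g(t)=\inf\{e_{|t|}(X)(\omega):\omega\in\Omega,\ t\sqsubset\omega\},\qquad\eta_t=\frac{\epsilon}{2(|t|+1)}.$$

We claim that every string $s$ has an extension $\omega_s\in\Omega$ such that

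$$|X(t)-\theta(\omega_s)|\le8g(t)+\eta_s\quad\text{whenever }s\sqsubseteq t\sqsubset\omega_s.\tag{9}$$

Start with $t_0=s$ and any world $\omega^0$ extending $s$. Given $t_i\sqsubset\omega^i$, let $d_i=e_{|t_i|}(X)(\omega^i)$. Suppose that $d_i>\eta_s$ and that some $t$ with $t_i\sqsubseteq t\sqsubset\omega^i$ has $g(t)<d_i/2$. Then let $t_{i+1}$ be the shortest such $t$, and choose a world $\omega^{i+1}$ extending it with $d_{i+1}<d_i/2$. Otherwise stop. The procedure stops at some index $k$, and we put $\omega_s=\omega^k$.

If $t_k\sqsubseteq t\sqsubset\omega^k$, then $|X(t)-\theta(\omega^k)|\le d_k\le\max\{\eta_s,2g(t)\}$, by the stopping rule. Suppose instead that $t_i\sqsubseteq t\sqsubset t_{i+1}$ for some $i<k$. Then $|X(t)-\theta(\omega^i)|\le d_i\le2g(t)$. For each $l<k$, comparison with $X(t_{l+1})$ shows that $|\theta(\omega^l)-\theta(\omega^{l+1})|\le d_l+d_{l+1}$. Hence

$$|X(t)-\theta(\omega^k)|\le2\sum_{l=i}^kd_l\le4d_i\le8g(t).$$

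This proves (9).

Define $Y$ as follows. Initially conjecture $\omega_s$, where $s$ is the empty string. Keep a conjectured world as long as it extends the data. When it is refuted by data $s$, replace it with $\omega_s$. At each time, let the estimate be the value of $\theta$ at the conjectured world.

The method $Y$ is reflective, because in the currently conjectured world its estimate never changes again. By (9), in every world,

$$|Y_n-\theta|\le9e_n(X)+\eta_s,$$

where $s$ is the string at which the current conjecture was adopted. Thus $e_n(Y)\le9e_n(X)+\epsilon/2$. In a world with infinitely many refutations, $\eta_s\to0$, so $Y_n\to\theta$. In a world with finitely many, the last conjecture is that world itself, so $Y_n=\theta$ eventually. Hence $Y$ is convergent. Apply Theorem 1(e) to $Y$ with tolerance $\epsilon/2$. $\square$

### Proof of Theorem 3

Clearly (iii) implies (ii). A bounded martingale is the sequence of conditional expectations of its limit, so (ii) implies (i) by Theorem 1 with $Q=P$.

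Assume (i), and fix $n$. By Theorem 1, each degree of belief is reflective. Applying (1) at time 0 shows that, for every event $C$ and constant $c$,

$$P_n(C)\le c\implies P(C)\le c,\qquad P_n(C)\ge c\implies P(C)\ge c.\tag{10}$$

Let $B\in\mathcal F_n$. By additivity, $0\le P_n(C\cap B)\le1_B$ and $0\le P_n(C\setminus B)\le1_{B^c}$, and these two degrees of belief sum to $P_n(C)$. It follows that, for all events $C$ and $C'$,

$$P_n\big((C\cap B)\cup(C'\setminus B)\big)=1_BP_n(C)+1_{B^c}P_n(C').\tag{11}$$

Let $k$ be a power of 2, and let $L_1,\dots,L_k$ be a fair lottery for time $n$. Taking $C=L_i$ and $C'=L_1$ in (11), and using (10), gives

$$P(L_i\cap B)+P(L_1\setminus B)=1/k.$$

So $P(L_i\cap B)$ does not depend on $i$, and it must equal $P(B)/k$. This holds for every $B\in\mathcal F_n$.

Now let $A$ be any event, and suppose that $P_n(A)\le j/k$ on $B\in\mathcal F_n$, where $1\le j\le k$. Take $C=A$ and $C'=L_1\cup\cdots\cup L_j$ in (11). By (10) and the previous paragraph,

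$$P(A\cap B)+\frac jk\,P(B^c)\le\frac jk.$$

That is, $P(A\cap B)\le(j/k)P(B)$.

Finally, divide an arbitrary $B\in\mathcal F_n$ according to the least $j\ge1$ with $P_n(A)\le j/k$, and apply this bound to each piece. We get

$$P(A\cap B)\le E[1_BP_n(A)]+1/k.$$

Letting $k\to\infty$ gives $P(A\cap B)\le E[1_BP_n(A)]$. The same inequality holds for $A^c$, and $P_n(A^c)=1-P_n(A)$, so it is an equality. Since $P_n(A)$ is $\mathcal F_n$-measurable, it equals $P(A\mid\mathcal F_n)$. $\square$
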